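# The Trust-Ratio Ratchet: Clipped Layer-Wise Scaling Can Beat Every Muon Schedule Exponentially on Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

OrScale multiplies each layer's Muon step by a clipped, time-varying trust ratio. We ask whether such a multiplier can achieve anything that a well-tuned learning-rate schedule cannot. We study smooth strongly convex losses that become well conditioned when each layer is rescaled, with exact gradients and polar factors and without momentum or weight decay. Let $H$ be the ratio of the largest layer scale to the smallest, and fix the layer shapes and the rescaled condition number $\kappa>1$.

Under its best schedule, Muon needs $\Theta(H\log(1/\varepsilon))$ steps in the worst case. Static multipliers with range $R$ only replace $H$ by $H/R$. Time-varying multipliers with the same range need $\mathrm{polylog}(H)\log(1/\varepsilon)$ steps, once $R$ exceeds a threshold that is *independent of $H$*. For two classes of layers, OrScale's own weight-norm ratio needs $O(\log H\log(1/\varepsilon))$ steps. This holds under a restart schedule, a sufficiently high clip ceiling and conditions on the initial weight norms, down to an accuracy proportional to the sharp layers' norms. Finally, on an explicit two-layer loss, multipliers in $\{0.5,1.5\}$ need $O(\log(1/\varepsilon))$ steps, while static multipliers of *any* size need $\Omega(H\log(1/\varepsilon))$ under every schedule.

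## 1 Introduction

Muon (Jordan et al., 2024) moves each weight matrix along a polar factor, so the length of a layer's step no longer depends on the size of its gradient. That length has to be supplied separately. Moonlight supplies it through a static shape factor (J. Liu et al., 2025). OrScale (Lou and You, 2026) adds a trust ratio that starts at one, follows the layer's weight norm, and is clipped to an interval $[r_{\min},r_{\max}]$.

Lou and You argue that a dynamic multiplier does something a static one cannot, and that its advantage grows with the heterogeneity of the layers. Their theory compares bounds on the descent of a single step. Such a comparison cannot exclude that Muon does equally well under a different schedule. Moreover, their gain $\kappa_{\mathrm{eff}}$ is at most $R^2$, where $R=r_{\max}/r_{\min}$, however heterogeneous the layers are. What is a clipped multiplier worth over a whole run, against the best possible tuning of Muon?

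We show that its worth is unbounded even when $R$ is fixed. A long step that helps a flat layer also throws a sharp layer far from its optimum. While the sharp layer travels back, it can reverse the flat layer's gradient. Under Muon both layers move at the same speed, so the flat layer loses what it gained, and no schedule prevents this. A multiplier that makes the sharp layer's return faster than its departure leaves the flat layer with a net gain on every round trip. We call this a *ratchet*. A calibrated weight-norm ratio can create one without being told to, because a layer that has been thrown far away has a large norm.

**Contributions.** All results concern smooth strongly convex losses, exact gradients and polar factors, and zero weight decay. The upper bounds use no momentum. Constants depend on the layer shapes, the rescaled condition number and the clip, but not on $H$.

- **The tight cost of static scaling.** Muon's worst-case complexity under the best schedule is $\Theta(H\log(1/\varepsilon))$, and we give the corresponding formula for every static multiplier. The lower bound covers schedules chosen with full knowledge of the loss and, for large $H$, any fixed momentum (Theorem 1).
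- **Polylogarithmic complexity inside a fixed clip.** If $R$ exceeds a threshold independent of $H$, a predetermined sequence of clipped multipliers needs $O(\log^{m-1}H\,\log(1/\varepsilon))$ steps for $m$ known scale classes. The layers may be arbitrarily coupled (Theorem 2).
- **An end-to-end gain for OrScale.** With two classes, a high enough ceiling and suitable initial norms, OrScale's own rule with restarts reduces $H$ to $\log H$, down to an accuracy proportional to the sharp layers' norms (Theorem 3).
- **Dynamic against unrestricted static scaling.** On an explicit loss, the clip $[0.5,1.5]$ beats every static multiplier and every schedule by a factor of order $H$ (Theorem 4).

## 2 Background and positioning

**Trust-ratio optimizers.** Trust ratios originate in LARS and LAMB (You et al., 2017; 2020). The convergence rates of LAMB and OrScale use only that the weight-norm factor lies in an interval, and they worsen as the interval widens. Our upper bounds use the way the multiplier changes over time.

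**Muon convergence theory.** Balles et al. (2020) analyze sign and block-normalized descent as steepest descent, and Kovalev (2025) gives a trust-region analysis of Muon. Gluon (Riabinin et al., 2025) derives unrestricted per-layer steps from layer-wise smoothness constants. Demidovich et al. (2026) adapt a scalar step radius. These convergence bounds do not separate one step rule from the best tuning of another. Pang et al. (2026) compare layer-wise rates exactly, over two steps on linear networks. For a global step in our setting, the usual descent argument gives order $H^2$, which Theorem 1 improves to the tight order $H$.

**Lower bounds for normalized steps.** H. Liu et al. (2023, Theorem D.12) prove a bound of order $H$ for sign descent on a separable quadratic with a constant learning rate. A decaying schedule removes that obstruction (Proposition 2). Ma et al. (2026) prove condition-number lower bounds for sign descent under non-increasing schedules, and use geometric decay when Muon's dynamics decouple. Karimireddy et al. (2019) use a conserved quantity to defeat every schedule on a nonsmooth loss. Our lower bound uses an approximately conserved quantity to cover every schedule on a smooth strongly convex loss.

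**Long and short steps.** Geometric decay for normalized steps is classical (Goffin, 1977), and restarts are common in practice (Loshchilov and Hutter, 2017). Long steps followed by short corrections appear in ravine methods; see Davis et al. (2024). The recursion in our Algorithm 1 is modeled on Big-Step-Little-Step (Kelner et al., 2022), which makes gradient descent polylogarithmic in the scale ratio for non-interacting components. Theorem 1 shows that no global schedule can do this for Muon with interacting layers. Theorem 2 shows that clipped multipliers can.

## 3 Deriving the ratchet

**Notation.** There are $h$ matrix layers $W_\ell$. The smaller dimension of $W_\ell$ is $p_\ell$, and $P=\sum_\ell p_\ell$. We study

$$W_{\ell,t+1}=W_{\ell,t}-\eta_t\,r_{\ell,t}\,Q_{\ell,t},\qquad \eta_t\ge0,\quad r_{\ell,t}>0. \tag{1}$$

Here $Q_{\ell,t}=UV^\top$ comes from a thin SVD, with $p_\ell$ columns, of $G_{\ell,t}=\nabla_\ell f(W_t)$. Thus $\langle G,Q\rangle=\|G\|_*$, $\|Q\|_{\rm op}=1$ and $\|Q\|_F^2=p_\ell$. For diagonal $G$ we take the diagonal matrix of signs, with $\operatorname{sgn}0=1$; Remark 1 treats the other convention. With momentum $\mu$, $G_t$ is replaced by $\mu M_t+G_t$, where $M_t=\mu M_{t-1}+G_t$ and $M_{-1}=0$.

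Muon is the case $r\equiv1$. A multiplier is *static* if it does not depend on $t$, as with Moonlight's shape factor. With unit shape factors, no weight decay and no numerical floor, calibrated OrScale is exactly

$$r_{\ell,t}=\operatorname{clip}\big(\|W_{\ell,t}\|_F/\|W_{\ell,0}\|_F,\ r_{\min},\ r_{\max}\big). \tag{2}$$

We measure error by $e(W)=\sqrt{2(f(W)-f^*)}$. A run *reaches* $\varepsilon$ when $e(W_t)\le\varepsilon$.

**Definition 1 (Layer-wise conditioned losses).** Let $\|\Delta\|_L^2=\sum_\ell L_\ell\|\Delta_\ell\|_F^2$. A differentiable $f$ belongs to $\mathcal F(L,\kappa)$ if, for all $W$ and $\Delta$,

$$\tfrac1{2\kappa}\|\Delta\|_L^2\le f(W+\Delta)-f(W)-\langle\nabla f(W),\Delta\rangle\le\tfrac12\|\Delta\|_L^2 .$$

We choose units so that $\min_\ell L_\ell=1$, and call $H=\max_\ell\sqrt{L_\ell}$ the *heterogeneity*.

### 3.1 The derivation

Two scalar layers already show the mechanism. For $0<\gamma\le1/9$, let

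$$F(x,y)=\frac{\tfrac12\|Z\|^2-\gamma\,y\,\|Z\|}{1+3\gamma},\qquad Z=(Hx,\,y). \tag{3}$$

As a function of $Z$, this has condition number at most $2$ (Appendix A.2). Its minimizer is the origin. The derivative $\partial_xF$ has the sign of $x$, and

$$(1+3\gamma)\,\partial_yF=y-\gamma y^2/\|Z\|-\gamma\|Z\|\ \le\ y-\gamma H|x|. \tag{4}$$

So the flat coordinate $y$ can decrease only in the narrow valley $|x|\le y/(\gamma H)$. It does decrease when $x=0$ and $y>0$.

Consider $V=y+|x|$ under Muon. Outside the valley, $y$ rises by $\eta$ and $|x|$ falls by at most $\eta$, so $V$ does not decrease. Inside the valley, $y$ falls by at most $\eta$ and $|x|$ becomes at least $\eta-|x|$, so $V$ decreases by at most $2|x|=O(V/H)$. The learning rate cancels in both cases.

The cancellation requires the ratio of the two speeds to be the same on the way out and on the way back. Rule (2) breaks this equality.

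**Proposition 1 (The default clip is a ratchet).** *Take (3) with $\gamma=1/9$ and $H\ge72$. Let the weights be $W_1=1/H+x$ and $W_2=1+y$, starting from $(x,y)=(0,1)$. For $6/H\le\varepsilon<1/2$, there is a schedule with which OrScale, clipped to $[0.1,5]$, reaches $\varepsilon$ in $2\lceil\log_{5/3}(1/\varepsilon)\rceil$ steps. Muon needs at least $(H/72)\ln(1/(2\varepsilon))$ steps under every schedule.*

### 3.2 The resulting algorithm

For a general loss the return takes many steps, and the layers being repaired have different scales themselves. We therefore apply the ratchet recursively.

Sort the layers into bands $\sqrt{L_\ell}\in[R^{k/2},R^{(k+1)/2})$, for $k=0,1,\dots$. Call the nonempty bands *classes*, and number them so that their left endpoints are $u_1>\dots>u_m=1$. Then

$$m\le\min\{h,\ 1+2\ln H/\ln R\}.$$

A *class-$c$ step of size $a$* is update (1) with $\eta=a$, with $r_\ell=u_c/\sqrt{L_\ell}$ on class $c$, and with $r_\ell=1/R$ on all other layers. These multipliers lie in $[1/R,1]$. Rescaling $\eta$ places them in any interval with $r_{\max}/r_{\min}=R$.

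**Algorithm 1 (Nested ratchet).** Set

$$K=8P\sqrt\kappa,\qquad q=1-\frac1{32\kappa P},\qquad \delta=\frac1{32m\sqrt\kappa},$$

$$n=\lceil32\kappa P\ln(512\kappa PmH)\rceil,\qquad n_\varepsilon=\lceil32\kappa P\ln(4/\varepsilon)\rceil .$$

Run $\mathrm{Sweep}(m,1,n_\varepsilon)$. The call $\mathrm{Sweep}(0,\cdot,\cdot)$ does nothing. For $c\ge1$, $\mathrm{Sweep}(c,A,N)$ is:

1. Run $\mathrm{Sweep}(c-1,A,n)$.
2. For $k=0,\dots,N-1$, take a class-$c$ step of size $a_k=2Aq^k/K$ and then run $\mathrm{Sweep}(c-1,2\delta a_k,n)$.

**Cost and state.** Each step uses one gradient and moves every layer. All learning rates and multipliers are fixed in advance. No loss values or stored iterates are used.

## 4 Convergence theory

Proofs are in Appendix A. Unless a statement says otherwise, we assume:

- **(A1)** $f\in\mathcal F(L,\kappa)$, $e(W_0)\le1$ and $0<\varepsilon<1/2$.
- **(A2)** Gradients and polar factors are exact, and there is no weight decay.
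- **(A3)** $\mu=0$.

Lou and You's basic rate is also stated without momentum and weight decay. Our lower bounds allow the schedule to depend on $f$ and $W_0$ in any way.

**Theorem 1 (Tight complexity of static scaling).** *Fix $\kappa>1$, $L$ and a static multiplier $r$. Put*

$$H_r=\frac{\max_\ell r_\ell\sqrt{L_\ell}}{\min_\ell r_\ell\sqrt{L_\ell}},\qquad \gamma=\min\Big\{\frac19,\ \frac{\kappa-1}{3(\kappa+1)}\Big\}.$$

*(i) Let $\mu\in[0,1)$ and $H_r\ge8/(\gamma(1-\mu)^2)$. There is a pair $(f,W_0)$ satisfying (A1) on which every schedule needs at least*

$$\tfrac18\,\gamma(1-\mu)\,H_r\ln\tfrac1{2\varepsilon}$$

*steps to reach $\varepsilon$.*

*(ii) For $\mu=0$, one geometrically decaying schedule reaches $\varepsilon$ within $\lceil CH_r\ln(C/\varepsilon)\rceil$ steps on every pair satisfying (A1). The constant $C$ depends only on $\kappa$ and $P$.*

Among static multipliers with range $R$, the smallest value of $H_r$ is $\max\{1,H/R\}$. A static clip therefore leaves the dependence on $H$ linear. A dynamic clip does not.

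**Theorem 2 (Clipped dynamic scaling).** *If $R\ge2^{10}\kappa Pm^2$, then on every pair satisfying (A1), Algorithm 1 reaches $\varepsilon$ within*

$$(n_\varepsilon+1)(n+1)^{m-1}=O\big(\kappa P\log\tfrac1\varepsilon\big)\cdot\Big[O\big(\kappa P\log(2\kappa PH)\big)\Big]^{m-1}$$

*steps. In particular, $R\ge2^{10}\kappa Ph^2$ suffices for every $H$.*

Algorithm 1 is told the class of each layer. With two classes, the weight-norm ratio produces suitable multipliers itself.

**Theorem 3 (Exponential gain for OrScale).** *Suppose each layer is either sharp ($L_\ell=H^2$) or flat ($L_\ell=1$), and both kinds occur. Assume that*

- *$0<r_{\min}\le1$ and $r_{\max}\ge288\kappa P$;*
- *$\sqrt{L_\ell}\,\|W_{\ell,0}\|_F\ge8\sqrt\kappa$ for every layer;*
- *$\|W_{\ell,0}\|_F\le\omega$ for every sharp layer, and $\varepsilon\ge3\cdot10^5\,\kappa^{3/2}P^2R\,\omega$.*

*There is a restart schedule, depending only on $\kappa,P,H,\omega,\varepsilon$ and the clip, with which rule (2) reaches $\varepsilon$ on every such problem within*

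$$O\big(\kappa^2P^2R^2\,\log H\,\log(1/\varepsilon)\big)$$

*steps.*

The norm conditions are met when $\|W_{\ell,0}\|_F$ is a large enough constant times $L_\ell^{-1/2}$. This is the proportionality obtained when heterogeneity comes from rescaling a layer's parameters. The theorem then covers accuracies down to order $1/H$. A bounded spread of $L_\ell$ within a class can be absorbed into $\kappa$.

Muon is translation invariant, so the instance of Theorem 1(i) can be shifted to meet the norm conditions. For $\kappa>1$ and large $H$, Theorems 1 and 3 thus separate Muon from OrScale on the same class, by $H$ against $\log H$. The two methods use identical multipliers at the first step.

On $\mathcal F(L,\kappa)$, the unclipped static choice $r_\ell=L_\ell^{-1/2}$ removes $H$. The next result shows that dynamic scaling is more than a substitute for that choice.

**Theorem 4 (Dynamic beats every static multiplier).** *For each $H\ge100$ there are a smooth strongly convex loss on two $2\times2$ layers, with condition number at most $2H^2$, and a start with $e(W_0)\le\sqrt2$, such that:*

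*(i) every static multiplier, of any range and under any schedule, needs at least $(H/72)\ln(1/(2\varepsilon))$ steps;*

*(ii) an 8-periodic sequence of multipliers in $\{0.5,1.5\}$, with a non-increasing schedule, needs at most $8\lceil\log_{4/3}(\sqrt2/\varepsilon)\rceil$ steps.*

**What causes the gap.** The lower bound needs both coupling between the layers and normalized steps.

**Proposition 2 (Removing either cause).**

*(i) If $f$ is a sum of functions of single layers, Muon with geometric decay reaches $\varepsilon$ in $\lceil16\kappa P\ln(\sqrt h\,H/\varepsilon)\rceil$ steps.*

*(ii) If every $L_\ell\in\{1,H^2\}$ and $H\ge32\kappa^{3/2}$, gradient descent with a predetermined global schedule reaches $\varepsilon$ in $O(\kappa^2\log H\log(\kappa/\varepsilon))$ steps.*

On the loss (3), the best Muon schedule is therefore exponentially slower than the best gradient-descent schedule. Orthogonalization creates this deficit, and the trust ratio removes it.

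## 5 Discussion and conclusion

On layer-wise conditioned strongly convex losses, the central claim behind OrScale holds in a strong worst-case form. A dynamic multiplier can achieve what no schedule achieves, and its advantage grows almost linearly with heterogeneity while the clip stays fixed. A one-step descent bound misses this effect, because the useful long step can raise the loss and pays off only after the return. Proposition 2 adds a qualification: without coupling, heterogeneity costs Muon only an additive logarithmic term.

**Limitations.** The analysis is deterministic and strongly convex, and the upper bounds use neither momentum nor weight decay. The clip ranges required by Theorems 2 and 3 far exceed practical defaults; the published clips are covered only on the explicit losses of Proposition 1 and Theorem 4. Our restart schedules can cause large temporary increases in the loss. We do not claim that they explain the gains measured under cosine decay, and we report no experiments. We do not know whether the exponent $m-1$ is necessary, or whether Theorem 3 extends beyond two classes.

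## Appendix A Proofs

### A.1 Conditional errors and one-step descent

Use the variables $Z_\ell=\sqrt{L_\ell}\,W_\ell$, with Euclidean norm $\|\cdot\|$. In these variables $f$ is $1$-smooth and $1/\kappa$-strongly convex. The polar factors are unchanged, and update (1) moves $Z_\ell$ by $-b_\ell Q_\ell$, where $b_\ell=\eta r_\ell\sqrt{L_\ell}$.

Fix any partition of the layers into classes $1,\dots,m$. Define

$$\varphi_c(Z)=\min_{Z_{<c}}f(Z),\qquad e_c=\sqrt{2(\varphi_c-\varphi_{c+1})},\qquad e_{<c}=\sqrt{2(f-\varphi_c)}.$$

Here $\varphi_1=f$ and $\varphi_{m+1}=f^*$. Telescoping gives $e^2=\sum_ce_c^2$ and $e_{<c}^2=\sum_{i<c}e_i^2$.

Partial minimization preserves both curvature bounds, so $\varphi_c$ is $1$-smooth and $1/\kappa$-strongly convex in $Z_{\ge c}$. Its gradient is the gradient of $f$ at the partial minimizer.

**Lemma 1 (Conditional errors).** *We have $\|\nabla f-\nabla\varphi_c\|\le e_{<c}$ and $\|\nabla_c\varphi_c\|\le e_c$. The function $e_c$ depends only on $Z_{\ge c}$ and is $1$-Lipschitz.*

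*Proof.* Every convex $1$-smooth function $\psi$ satisfies

$$\|\nabla\psi(Z)-\nabla\psi(\hat Z)\|^2\le2\big(\psi(Z)-\psi(\hat Z)-\langle\nabla\psi(\hat Z),Z-\hat Z\rangle\big)$$

(Nesterov, 2004, Theorem 2.1.5). The inner product vanishes when $\hat Z$ is obtained from $Z$ by minimizing over some of the variables.

Taking $\psi=f$ and minimizing over classes $<c$ gives the first claim. Taking $\psi=\varphi_c$ and minimizing over class $c$ gives $\|\nabla\varphi_c-\nabla\varphi_{c+1}\|\le e_c$. Since $\nabla_c\varphi_{c+1}=0$, this gives the second claim. It also shows that $\sqrt{e_c^2+\tau}$ has gradient of norm at most $1$ for every $\tau>0$. Let $\tau\to0$. ∎

**Lemma 2 (One-step descent).** *Let $s\ge1$ and $K_s=8s^2P\sqrt\kappa$. Suppose that a step has $b\le b_\ell\le sb$ on class $c$, and that it moves $Z_{>c}$ by a distance at most $D$. If*

$$e_c\le E,\qquad e_{<c}\le E/K_s,\qquad b\le E/K_s,$$

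*then after the step*

$$e_c^+\le E-\frac b{2\sqrt\kappa}+D .$$

*For $c=1$, the bound $b_\ell\ge b$ may be weakened to $b_\ell\ge0$ on any set $J$ of layers in class 1 with $\|Z_J-\hat Z_J\|\le E/8$. Here $\hat Z$ minimizes $f$ over class 1, with the other classes fixed.*

*Proof.* By Lemma 1 it suffices to move class $c$ alone and add $D$ afterwards. Let $g=\nabla_c\varphi_c$, and take $J=\emptyset$ if $c>1$.

**Step 1 (the gradient is large).** Let $\Delta$ be $Z_c$ minus the minimizer of $\varphi_c$ over class $c$, and let $d=\|\Delta_J\|$. Strong convexity and $\|g\|\le e_c$ give

$$\tfrac12e_c^2\le\langle g,\Delta\rangle-\tfrac1{2\kappa}\|\Delta\|^2\le\tfrac\kappa2\|g_{J^c}\|^2+e_cd .$$

Hence $\sqrt\kappa\,\|g_{J^c}\|\ge e_c-2d$.

**Step 2 (the direction is accurate).** Let $\xi=\nabla_cf-g$, so that $\|\xi\|\le e_{<c}$. Then

$$\langle g_\ell,Q_\ell\rangle=\|g_\ell+\xi_\ell\|_*-\langle\xi_\ell,Q_\ell\rangle\ge\|g_\ell\|_F-2\|\xi_\ell\|_*,$$

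and $\sum_\ell\|\xi_\ell\|_*\le\sqrt P\,e_{<c}$.

**Step 3 (smoothness).** The move leaves $\varphi_{c+1}$ unchanged, so

$$(e_c^+)^2\le e_c^2-\frac{2be_c}{\sqrt\kappa}+\Big(\frac{4bd}{\sqrt\kappa}+4sb\sqrt P\,e_{<c}\Big)+s^2b^2P .$$

At most one term in the parentheses is nonzero, and it is at most $bE/(2\sqrt\kappa)$. The last term obeys the same bound. Since $2b/\sqrt\kappa\le E$, the expression $e_c^2-2be_c/\sqrt\kappa$ is largest on $[0,E]$ at $E$. Therefore

$$(e_c^+)^2\le E^2-bE/\sqrt\kappa\le\big(E-b/(2\sqrt\kappa)\big)^2 .\qquad∎$$

### A.2 Proof of Theorem 1(i)

**Step 1 (the instance).** In this proof write $H$ for $H_r$. Let layers $i$ and $j$ maximize and minimize $r_\ell\sqrt{L_\ell}$, respectively. Put $x=(Z_i)_{11}/H$ and $y=(Z_j)_{11}$. Let $f$ be $F(x,y)$ from (3), plus half the sum of squares of all other entries of the $Z_\ell$.

For a unit vector $w$ and $\zeta\ne0$, with $\bar\zeta=\zeta/\|\zeta\|$, the Hessian of $\|\zeta\|\langle w,\zeta\rangle$ is

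$$\bar\zeta w^\top+w\bar\zeta^\top+\langle w,\bar\zeta\rangle(I-\bar\zeta\bar\zeta^\top).$$

This has norm at most $3$, and the function is $C^1$ at the origin. So, in the variables $(Hx,y)$, the function $F$ is $1$-smooth and strongly convex with modulus

$$\frac{1-3\gamma}{1+3\gamma}\ge\max\{1/\kappa,\ 1/2\}.$$

Thus $f\in\mathcal F(L,\kappa)$. Start with $y=1$ and all other entries zero, so that $e(W_0)\le1$. Iterates, gradients and momenta remain diagonal. At step $t$, each of $x$ and $y$ moves by $\pm a_t$, where $a_t=\eta_tr_j\sqrt{L_j}$.

**Step 2 (an almost conserved quantity).** Let $V_t=y_t+|x_t|$, so that $V_0=1$. Let

$$\theta=\frac4{\gamma(1-\mu)H}\le\frac{1-\mu}2 .$$

We prove $V_{t+1}\ge(1-\theta)V_t$ by induction. In particular, all $V_t$ are positive.

If $y$ moves up, then $V_{t+1}\ge(y_t+a_t)+(|x_t|-a_t)=V_t$.

Suppose that $y$ moves down. Write $g_t=(1+3\gamma)\partial_yF(x_t,y_t)$. The corresponding momentum entry is nonnegative:

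$$(1+\mu)g_t+\sum_{k=1}^t\mu^{k+1}g_{t-k}\ge0 .$$

By (4), $g_t\le V_t-\gamma H|x_t|$ and $g_{t-k}\le V_{t-k}$. The induction hypothesis then gives

$$\gamma H|x_t|\le\sum_{k=0}^t\mu^kV_{t-k}\le V_t\sum_{k\ge0}\Big(\frac\mu{1-\theta}\Big)^k\le\frac{2V_t}{1-\mu}.$$

Thus $2|x_t|\le\theta V_t$, and

$$V_{t+1}\ge(y_t-a_t)+(a_t-|x_t|)=V_t-2|x_t|\ge(1-\theta)V_t .$$

**Step 3 (conclusion).** We have $e(W_t)^2\ge(x_t^2+y_t^2)/2\ge V_t^2/4$. Since $\theta\le1/2$, it follows that $e(W_t)\ge\frac12\exp(-2\theta t)$. Solving for $t$ gives the bound. ∎

**Remark 1 (Singular gradients).** Some definitions map zero singular values to zero. For $\mu=0$, Step 2 remains valid under that convention as long as $x_t\ne0$. For any given schedule, this holds at all times for all but countably many $x_0$, so an arbitrarily small change of the start suffices.

To cover all schedules from one start, let $x$ be a vector of $p$ diagonal entries, and use $\|x\|_\infty$ in place of $|x|$. Choose the entries of $x_0$ small and linearly independent over $\mathbb Q$. Then $x_t\ne0$ for $t<p$, since otherwise these $p$ numbers would lie in the rational span of $a_0,\dots,a_{t-1}$. Step 2 then holds for the first $p$ steps.

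### A.3 Proof of Theorem 1(ii)

**Step 1 (grouping).** Rescale $r$ so that the numbers $r_\ell\sqrt{L_\ell}$ range from $1$ to $H_r$. Sort them in decreasing order. Start a new class whenever the ratio of two consecutive numbers exceeds $\Gamma=4\sqrt{\kappa P}$. Within a class, all ratios are at most $s=\Gamma^{h-1}$.

Let $u_c\ge1$ be the smallest number in class $c$. A step with learning rate $\eta$ has $b=\eta u_c$ on class $c$. It moves the later classes by at most $\sqrt P\,b/\Gamma=b/(4\sqrt\kappa)$.

**Step 2 (invariant).** Put $B=2K_s$ and $C=4\sqrt\kappa\,B^h$. Set

$$\eta_t=\frac1{BH_r}\Big(1-\frac1{CH_r}\Big)^t,\qquad E_{c,t}=B^cH_r\eta_t .$$

We claim that $e_c\le E_{c,t}$ at time $t$, for all $c$. This holds at $t=0$ because $E_{c,0}\ge1$.

If it holds at time $t$, then $e_{<c}\le\sum_{i<c}E_{i,t}\le E_{c,t}/K_s$. Also $b\le H_r\eta_t\le E_{c,t}/K_s$. Lemma 2 gives

$$e_c^+\le E_{c,t}-\frac{\eta_t}{4\sqrt\kappa}\le E_{c,t+1}.$$

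Summing over the classes gives $e(W_t)\le C\exp(-t/(CH_r))$. Since $h\le P$, the constant $C$ is bounded in terms of $\kappa$ and $P$. ∎

### A.4 Proof of Theorem 2

Use the classes of Section 3.2, and put $v_c=e_c/u_c$. The assumption on $R$ says that $\sqrt{P/R}\le\delta$. Let $\rho=\delta/(KH)$. The choice of $n$ gives $2q^n\le\rho$.

**Step 1 (effect of one step).** Consider a class-$c$ step of size $a$, and let $i\ne c$. Every layer in a class $\ge i$ has $b_\ell\le au_i/\sqrt R$:

- Outside class $c$, this holds because $r_\ell=1/R$ and $\sqrt{L_\ell}\le\sqrt R\,u_i$.
- Class $c$ is relevant only when $c>i$, and then $b_\ell=au_c\le au_i/\sqrt R$.

Lemma 1 therefore gives

$$v_i^+\le v_i+\delta a\qquad(i\ne c). \tag{5}$$

On class $c$ we have $b_\ell=au_c$, and the later classes move by at most $\delta au_c$. Apply Lemma 2 with $s=1$ and $E=Kau_c$:

$$v_c\le Ka\ \text{ and }\ e_{<c}\le a\quad\Longrightarrow\quad v_c^+\le Ka-\frac a{2\sqrt\kappa}+\delta a . \tag{6}$$

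**Step 2 (inductive claim).** Write $A_k=2Aq^k=Ka_k$. Suppose that $\mathrm{Sweep}(c,A,N)$ starts with $v_i\le A$ for all $i\le c$. We claim:

- (a) its step sizes sum to at most $16c\sqrt\kappa\,A$;
- (b) it ends with $v_c\le A_N$ and with $v_i\le\rho A_N$ for $i<c$.

The claim is vacuous for $c=0$. Assume it for $c-1$. Consider an inner call $\mathrm{Sweep}(c-1,A',n)$ whose precondition holds. Since $2q^n\le\rho$, it ends with $v_i\le\rho A'$ for all $i<c$. Its step sizes sum to at most $A'/(2\delta)$, so by (5) it raises $v_c$ by at most $A'/2$.

**Step 3 (the loop).** We show that before iteration $k$,

$$v_c\le A_k,\qquad v_i\le\rho A_k\quad(i<c).$$

The first inner call establishes this for $k=0$. If it holds for $k$, then $e_{<c}\le mH\rho A_k=m\delta a_k\le a_k$, so (6) applies.

By (5), the class-$c$ step leaves $v_i\le\rho A_k+\delta a_k\le2\delta a_k$ for $i<c$. This is the precondition of the next inner call. That call ends with $v_i\le2\rho\delta a_k\le\rho A_{k+1}$, and it raises $v_c$ by at most $\delta a_k$. Hence

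$$v_c\le A_k-\frac{a_k}{2\sqrt\kappa}+2\delta a_k\le A_k-\frac{a_k}{4\sqrt\kappa}=A_{k+1}.$$

This proves (b). The first inner call has total step size at most $16(c-1)\sqrt\kappa\,A$. Iteration $k$ has total step size at most $2a_k$, and $\sum_ka_k\le8\sqrt\kappa\,A$. This proves (a).

**Step 4 (conclusion).** Initially $v_i\le1$ for all $i$. Since $u_m=1$, the outermost call ends with

$$e\le e_m+e_{<m}\le2A_{n_\varepsilon}=4q^{n_\varepsilon}\le\varepsilon .$$

Let $T_c$ be the number of steps in $\mathrm{Sweep}(c,\cdot,n)$. Then $T_0=0$ and $1+T_c=(n+1)(1+T_{c-1})$. The outermost call has $n_\varepsilon$ in place of $n$, which gives the stated count. ∎

### A.5 Proof of Theorem 3

Let class 1 be the sharp layers and class 2 the flat layers. In this proof put $K=K_3=72P\sqrt\kappa$ and $v=e_1/H$. The hypotheses give $\omega\ge8\sqrt\kappa/H$. Together with the bounds on $\varepsilon$, this implies

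$$H\ge6\sqrt{\kappa P}/r_{\min},\qquad \varepsilon\ge2K/H. \tag{7}$$

**Step 1 (where the ratios are near one).** If $e\le3$, strong convexity gives $\|Z-Z_0\|\le4\sqrt\kappa$. Every layer's norm is then between $1/2$ and $3/2$ times its initial norm, so every multiplier lies in $[1/2,3/2]$.

Let $\hat W$ be obtained from $W$ by minimizing over the sharp layers. Then $e(\hat W)=e_2(W)$. So whenever $e_2\le2$, the flat multipliers lie in $[1/2,3/2]$, and $\|\hat W_\ell\|_F\le3\omega/2$ for every sharp layer.

**Step 2 (repair).** A repair starts from a bound $v\le z_0\le1$ and maintains a bound $v\le z$. Put $z_*=20\sqrt P\,r_{\max}\omega$. At each step, set

$$(\eta,\bar r)=\begin{cases}\big(z/(Kr_{\max}),\ r_{\max}\big)&\text{if }z\ge z_*,\\[2pt] \big(z/(KR^2r_{\min}),\ r_{\min}\big)&\text{if }z<z_*,\end{cases}\qquad z^+=z-\frac{\eta\bar r}{4\sqrt\kappa}.$$

We check that $v^+\le z^+$ whenever $e_2\le2$. In both cases, apply Lemma 2 to class 1 with $E=Hz$ and $b=H\eta\bar r$.

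- If $z\ge z_*$, take $s=1$, and let $J$ be the set of sharp layers whose multiplier is below $r_{\max}$. By (2), each such layer has norm below $r_{\max}\omega$. Hence $\|Z_J-\hat Z_J\|\le H\sqrt P\,(r_{\max}+3/2)\,\omega\le E/8$.
- If $z<z_*$, take $s=R$ and $J=\emptyset$. The condition on $b$ holds because $K_R\le KR^2$.

The flat layers move by $D\le\frac32\eta\sqrt P$, which is at most $b/(4\sqrt\kappa)$ by (7). Thus $v^+\le z^+$.

Stop when $z\le\varepsilon/(2KH)$, so that $e_1\le\varepsilon/(2K)$. This threshold is at least $H^{-2}$ by (7). Each step multiplies $z$ by at most $1-1/(288\kappa PR^2)$. A repair therefore takes $O(\kappa PR^2\log H)$ steps.

**Step 3 (cost to the flat layers).** Telescoping the recursion for $z$ in each of the two cases gives

$$\sum\eta\le\frac{4\sqrt\kappa\,z_0}{r_{\max}}+\frac{4\sqrt\kappa\,z_*}{r_{\min}}.$$

Each step raises $e_2$ by at most $\frac32\eta\sqrt P$. The total increase during a repair is thus at most

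$$\frac{6\sqrt{\kappa P}\,z_0}{r_{\max}}+120\sqrt\kappa\,PR\,\omega\ \le\ \frac{6\sqrt{\kappa P}\,z_0}{r_{\max}}+\frac\varepsilon{2500\kappa P}. \tag{8}$$

The first term is absent if $z_0<z_*$. If the starting value of $e_2$ plus (8) is at most $2$, induction over the steps shows that $e_2\le2$ throughout the repair. This condition holds in each use below.

**Step 4 (restart cycles).** First repair from $z_0=1/H<z_*$. Afterwards,

$$e_2\le A,\qquad e_1\le\varepsilon/(2K) \tag{9}$$

holds with $A=2$.

Suppose that (9) holds with $\varepsilon/2<A\le2$. Take one step with $\eta=a=A/K$. We have $e_1\le a$ and $e\le3$, so all multipliers lie in $[1/2,3/2]$. Lemma 2 for class 2, with $b=a/2$ and $s=3$, gives

$$e_2^+\le A-\frac a{4\sqrt\kappa}.$$

Lemma 1 gives $v^+\le a/H+\frac32a\sqrt P\le3a\sqrt P$.

Now repair from $z_0=3a\sqrt P\le1$. The first term on the right of (8) is at most $a/(16\sqrt\kappa)$, because $r_{\max}\ge288\kappa P$. The second term obeys the same bound, because $a/(16\sqrt\kappa)\ge\varepsilon/(2304\kappa P)$. So (9) holds again, with $A$ replaced by

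$$A-\frac a{8\sqrt\kappa}=\Big(1-\frac1{576\kappa P}\Big)A .$$

After at most $\lceil576\kappa P\ln(4/\varepsilon)\rceil$ cycles we have $A\le\varepsilon/2$, and hence $e\le\varepsilon$. The bounds $A$ and $z$ follow fixed recursions, so the schedule depends only on the stated parameters. ∎

### A.6 The explicit examples

**Proof of Proposition 1.** The lower bound is the argument of Appendix A.2 with $\mu=0$.

For the upper bound, suppose that $x=0$ and $6/H\le y\le1$. Then $r_1=1$ and $r_2=(1+y)/2\ge1/2$. A step with $\eta=y$ leads to the point $(-y,\ (1-r_2)y)$.

At that point $|W_1|=y-1/H\ge5/H$, so the first multiplier is $5$. The second multiplier is at most $r_2$. A step with $\eta=y/5$ returns $x$ to $0$. By (4) it moves the second coordinate up, by at most $r_2y/5$.

The new second coordinate is positive and at most $(1-\frac45r_2)y\le\frac35y$. Repeat until $y\le\varepsilon$, and use that $e\le y$ when $x=0$. ∎

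**Proof of Theorem 4.** Write the diagonals of $W_1$ and $W_2$ as $(y_1,x_2)$ and $(y_2,x_1)$. With $\gamma=1/9$, let $f$ be $F(x_1,y_1)+F(x_2,y_2)$ plus half the sum of squares of the off-diagonal entries. Its curvature lies between $1/2$ and $H^2$. Start from diagonal matrices with $x_1=x_2=0$ and $y_1=y_2=1$. The iterates remain diagonal.

(i) By symmetry, assume $r_2\ge r_1$. The pair $(x_1r_1/r_2,\ y_1)$ follows the dynamics of Appendix A.2 with heterogeneity $Hr_2/r_1\ge H$. That argument gives the bound.

(ii) Suppose that $x_1=x_2=0$ and $y_1=y_2=8a$. Use $\eta=2a$ and $r_2=\frac12$ for four steps, with $r_1=\frac32,\frac12,\frac32,\frac12$.

For $0<y_i\le10a$, the coordinate $y_i$ moves down if $x_i=0$. It moves up if $|x_i|\ge a$, by (4) and $\gamma H>10$. In units of $a$, the iterates are:

| Step | $x_1$ | $y_1$ | $x_2$ | $y_2$ |
|---|---|---|---|---|
| 0 | 0 | 8 | 0 | 8 |
| 1 | −1 | 5 | −3 | 7 |
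| 2 | 0 | 6 | −2 | 8 |
| 3 | −1 | 3 | 1 | 9 |
| 4 | 0 | 4 | 0 | 10 |

Take four more steps with the roles of the layers exchanged. Then $y_1$ passes through $3,4,5,6$, while $y_2$ passes through $7,8,5,6$. Both $x_i$ end at zero.

Every eight steps thus multiply the common value $y$ of $y_1$ and $y_2$ by $3/4$. At those times $e\le\sqrt2\,y$. ∎

### A.7 Proof of Proposition 2

(i) The layers evolve independently. Put $A_t=(1-1/(16\kappa P))^t$ and $\eta_t=A_t/K_1$. Apply Lemma 2 to each layer alone, with $s=1$ and $E=\sqrt{L_\ell}\,A_t$. By induction, the error of layer $\ell$ is at most $\sqrt{L_\ell}\,A_t$. Hence $e(W_t)\le\sqrt h\,HA_t$.

(ii) Use the two classes of Appendix A.5, and put $\alpha=1/(4\kappa)$ and $\beta=\alpha^2/8$. The assumption on $H$ reads $H^2\ge2/(\alpha\beta)$.

A gradient step moves $Z_1$ by $-\eta H^2\nabla_1f$ and $Z_2$ by $-\eta\nabla_2f$. On a $1$-smooth, $1/\kappa$-strongly convex function, a gradient step of size $1$ multiplies the error by at most $1-2\alpha$, and a shorter step does not increase it. Combining this with Lemma 1 gives

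$$\begin{aligned}\eta=H^{-2}:&\quad e_1^+\le(1-\alpha)e_1+H^{-2}e_2,&\quad e_2^+&\le e_2+H^{-2}e_1,\\ \eta=1:&\quad e_1^+\le(H^2+2)e_1+e_2,&\quad e_2^+&\le(1-2\alpha)e_2+e_1.\end{aligned}$$

Suppose that $e_2\le A$ and $e_1\le\beta A$. This holds initially with $A=1/\beta$. One step with $\eta=1$ leaves $e_2\le(1-2\alpha+\beta)A$ and $e_1\le2H^2\beta A$.

Follow it by $N=\lceil\ln(8H^2)/\alpha\rceil\le H^2/\alpha$ steps with $\eta=H^{-2}$. While $e_2\le A$, after $k$ of these steps we have

$$e_1\le2H^2\beta A(1-\alpha)^k+\frac A{\alpha H^2}.$$

So $e_2$ rises in total by at most $2\beta A/\alpha+NA/(\alpha H^4)\le(\alpha/4+\alpha/16)A$. It therefore stays below $(1-\alpha)A$. At the end, $e_1\le\frac34\beta A\le(1-\alpha)\beta A$.

Each cycle thus multiplies $A$ by $1-\alpha$, and $O(\kappa\log(\kappa/\varepsilon))$ cycles of length $O(\kappa\log H)$ suffice. ∎

## Appendix B Comparison of guarantee structures

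The table gives worst-case step counts under (A1)–(A3) as $H\to\infty$. The layer shapes, $\kappa>1$, $\varepsilon$ and the clip are fixed.

| Step rule | Additional conditions | Steps |
|---|---|---|
| Muon, best schedule | none | $\Theta(H)$ |
| Best static multiplier with range $R$, best schedule | none | $\Theta(H/R)$ |
| Algorithm 1 with range $R$ | $R\ge2^{10}\kappa Pm^2$, known scales | $O(\log^{m-1}H)$ |
| OrScale with restarts | two classes; clip and norm conditions of Theorem 3 | $O(\log H)$ |
| Muon, geometric decay | uncoupled layers | $O(\log H)$ |
| Gradient descent, global schedule | two classes | $O(\log H)$ |
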